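\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Student's $t$ Attains the Exact Efficiency--Robustness Frontier in Every Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much efficiency a robust estimator of location can guarantee, relative to the sample mean, when nothing is assumed about the shape of the distribution. Suppose that contamination of any fraction below $\alpha$ must leave the estimator within a bounded Mahalanobis distance of the mean, uniformly over the uncontaminated law on $\R^d$. We prove that the best guaranteed efficiency is exactly $(1-(d+1)\alpha)^2$, whether covariance matrices are compared by standardized trace or by determinant.

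The optimum is attained by the location estimate from a multivariate Student $t$ fit with $\nu=1/\alpha-d$ degrees of freedom. In particular, for $\nu>1$ this estimator has asymptotic efficiency at least $\{(\nu-1)/(\nu+d)\}^2$ at every distribution with a density and finite variance, symmetric or not. The proof represents its influence function as the mean stopping position of a random walk on the data.

The converse is a volume argument on the simplex and does not assume equivariance. We also prove a finite-sample version, valid for arbitrary measurable estimators, whose two sides agree in the limit $n\alpha/\log n\to\infty$ even if the dimension grows.
\end{abstract}

\section{Introduction}

A statistician who replaces the sample mean by a robust estimator gains protection against outliers and risks a loss of precision. The size of this loss is usually computed at a model, or over a class of symmetric laws. Data need not come from either, so one would like to know the largest loss that can occur, and which estimator makes it smallest.

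Let $Y_1,\dots,Y_n$ be independent copies of $Y\sim F$ in $\R^d$, with mean $m$, covariance matrix $\Sigma$ and empirical law $\hat F$. If $T$ is a location functional and $\sqrt n\,(T(\hat F)-T(F))$ has limiting covariance $V$, the efficiency of $T$ relative to the mean is obtained by comparing $V$ with $\Sigma$. Under asymmetry the two estimators have different targets. We follow \citet{BL75} in regarding both targets as legitimate descriptions of location, to be compared by the accuracy with which they can be estimated.

\paragraph{Interpolation between quantiles and the mean.}
For $d=1$, \citet{MDE25} tune the balance through the loss $|u|+zu+hu^2/2$, whose minimizer $q(z,h)$ runs from a quantile at $h=0$ to the mean as $h\to\infty$. They compare its asymptotic variance with $\Var(Y)$ and find that the outcome depends on the distribution; see also \citet{MDEO26}. This raises the question addressed here: \emph{among all ways of interpolating between a robust estimator and the mean, which one guarantees the most, and how much does it guarantee?}

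The classical benchmark is the $\alpha$-trimmed mean, whose efficiency is never below $(1-2\alpha)^2$ \citep{B65,BL75}. Bickel and Lehmann examined $L$-, $R$- and $M$-functionals, and found that only trimmed means and certain other weighted quantiles combined robustness with a high guaranteed efficiency. Their positive result rests on the ordering of the real line.

\paragraph{The frontier.}
We solve the problem in every dimension. Let $\eps^*(T)$ be the breakdown point of $T$, taken uniformly over the uncontaminated law, and let $e(T,F)$ be its efficiency at $F$. Both are defined in Section~\ref{sec:family}. For $0<\alpha<1/(d+1)$ we prove that
\begin{equation}\label{eq:frontier}
\max_{T:\ \eps^*(T)\ge\alpha}\ \inf_F\ e(T,F)=\bigl(1-(d+1)\alpha\bigr)^2 .
\end{equation}
The maximum is attained by fitting a multivariate $t$ distribution with $\nu=1/\alpha-d$ degrees of freedom by maximum likelihood, jointly in location and scatter. This widely used procedure \citep{LLT89} therefore has an exact optimality property over all distributions, in which the $t$ model plays no role.

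\paragraph{Why Student's $t$.}
Let $F$ put masses $p_0,\dots,p_d$ near the vertices of a simplex. When $p_i<\alpha$, the $i$th cluster might be contamination, so a robust functional must lie near the opposite facet. It must therefore stretch the small simplex $\{p:\min_i p_i\ge\alpha\}$ over the whole simplex. The stretching factor is at least $1/(1-(d+1)\alpha)$ somewhere, and standard errors are inflated by the same factor. The $t$ functional performs this stretching uniformly. The main work is to show that no other distribution is worse for it.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item A random-walk representation of the influence function of the $t$ location functional at an arbitrary law (Theorem~\ref{thm:clt}).
\item The sharp efficiency bound $\{(\nu-1)/(\nu+d)\}^2$, with its cases of equality (Theorem~\ref{thm:eff}).
\item A converse for all differentiable functionals, which gives \eqref{eq:frontier} and limits every bridge between quantiles and the mean (Theorem~\ref{thm:frontier} and Corollary~\ref{cor:quantile}).
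\item A finite-sample version of \eqref{eq:frontier} with explicit errors, uniform in $F$ and free of smoothness conditions on the estimator (Theorem~\ref{thm:finite}).
\end{enumerate}

Section~\ref{sec:family} defines the criteria and the estimators, and Section~\ref{sec:robust} treats consistency and robustness. Section~\ref{sec:asymptotics} gives the efficiency bound, Section~\ref{sec:geometry} the converse and Section~\ref{sec:finite} the finite-sample theory. Section~\ref{sec:numbers} tabulates the frontier, and Section~\ref{sec:conclusion} discusses what remains open. Proofs are in the appendices.

\section{A Family of Interpolating Estimators}\label{sec:family}

Throughout, $k=d+1$ and $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$. The symbol $\preceq$ denotes the positive semidefinite order. A point $y\in\R^d$ is lifted to $x=(1,y^\top)^\top\in\R^k$, and likewise $y'$ to $x'$ and $Y_i$ to $X_i$.

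\subsection{Guaranteed Efficiency and Guaranteed Robustness}

Let $\cF$ be the class of laws on $\R^d$ with a continuous, strictly positive density and finite second moments. A functional $T:\cF\to\R^d$ is \emph{differentiable} if at every $F$ there is a centred, square-integrable influence function $\varphi$ such that
\[
T\bigl((1+g)F\bigr)=T(F)+\E[\varphi(Y)g(Y)]+o(\|g\|_\infty)
\]
as $g\to0$ in any finite-dimensional space of bounded, continuous, $F$-centred functions. Put $V=\Cov\varphi(Y)$. The two usual efficiencies relative to the mean are
\[
e_A(T,F)=\frac{d}{\tr(\Sigma^{-1}V)},\qquad
e_D(T,F)=\Bigl(\frac{\det\Sigma}{\det V}\Bigr)^{1/d}.
\]
The arithmetic--geometric mean inequality gives $e_A\le e_D$.

Robustness is also measured against the mean, and also uniformly over $\cF$. The maximal bias and the \emph{uniform breakdown point} are
\begin{align*}
b(T,\eps)&=\sup_{F,H\in\cF}\bigl\|T\bigl((1-\eps)F+\eps H\bigr)-m(F)\bigr\|_{\Sigma(F)},\\
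\eps^*(T)&=\sup\{\eps: b(T,\eps)<\infty\},
\end{align*}
with $\sup\emptyset=0$. This is the Mahalanobis criterion studied by \citet{CC23}. On the line it gives the familiar values, $\alpha$ for the trimmed mean and $1/2$ for the median. It is more demanding than the breakdown point at a fixed law or data set \citep{DH83}, for which the bias bound may depend on that law or data set.

For example, the functional $q=q(z,h)$ of \citet{MDE25}, with $|z|<1$ and $h>0$, solves $2F(q)-1+z+h(q-m)=0$. Hence $|q-m|\le 2/h$ and $\eps^*=0$. Its asymptotic variance is at least $4F(q)(1-F(q))/(2f(q)+h)^2$, where $f$ is the density. Mix $\mathcal N(-\eta,\eta^4)$ and $\mathcal N(\eta,\eta^4)$ with weights chosen so that $q=0$, and let $\eta\to0$. This variance stays bounded away from zero while $\Var(Y)\to0$. Thus quadratic interpolation, although useful at particular laws, offers neither guarantee.

\subsection{The Student Functional}

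Fix $\alpha\in(0,1/k)$. We use two conditions on a law $F$.
\begin{itemize}
\item[(A1)] $F(J)<1-(d-r)\alpha$ for every affine subspace $J$ of dimension $r<d$.
\item[(A2)] $F$ has finite second moments.
\end{itemize}
Every law with a density satisfies (A1). Under (A1) there is a unique positive definite $k\times k$ matrix $S=S_\alpha(F)$ such that
\begin{equation}\label{eq:S}
S=\E\bigl[w(Y)XX^\top\bigr],\qquad w(y)=\frac1{1+\alpha\,x^\top S^{-1}x}.
\end{equation}
This is due to \citet{KT91} for empirical laws and to \citet[Theorems~3 and~6 of the long version]{DSW09} in general. Their matrix is $S/(1-k\alpha)$.

Since $\alpha w(y)\,x^\top S^{-1}x=1-w(y)$, multiplying \eqref{eq:S} by $S^{-1}$ and taking traces gives the identity of \citet{KTV94},
\begin{equation}\label{eq:mass}
\E[1-w(Y)]=k\alpha .
\end{equation}
Define
\[
\theta_\alpha(F)=\frac{\E[w(Y)Y]}{1-k\alpha},
\]
so that the first column of $S$ is $(1-k\alpha)(1,\theta_\alpha^\top)^\top$. By the same references, $\theta_\alpha$ is the location part of the maximum likelihood functional of the $t$ model with $\nu=1/\alpha-d$ degrees of freedom. It is affine equivariant, and
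\[
\alpha=\frac1{\nu+d},\qquad 1-k\alpha=\frac{\nu-1}{\nu+d}.
\]
Equation~\eqref{eq:mass} shows that $\theta_\alpha$ is a softly trimmed mean which always discards a total mass $k\alpha$.

\paragraph{Connection to related work.}
Distribution-free efficiency bounds begin with \citet{HL56} and \citet{CS58}. For one-sample location they require symmetry, and the multivariate versions of \citet{HP02} require ellipticity. Affine equivariant $M$-estimators go back to \citet{M76}, and \citet{DT05} study the breakdown of $t$ functionals at a fixed law. \citet{DSW09} treat them as nonparametric functionals in the spirit of Bickel and Lehmann, and prove smoothness and asymptotic normality under (A1). Multivariate trimmed means based on depth are studied by \citet{DG92} and \citet{Z06}.

\citet{CC23} use laws on the vertices of a simplex to show that bounded Mahalanobis bias is impossible at contamination $1/(d+1)$. Our converse uses the same configurations, but it concerns the variance. \citet{RBGB26} obtain optimal trade-offs between variance and breakdown point within a class of minimum divergence estimators for parametric models. To our knowledge, neither the bound in Theorem~\ref{thm:eff} nor the frontier \eqref{eq:frontier} has appeared before.

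\section{Consistency and Robustness}\label{sec:robust}

The laws satisfying (A1) form a weakly open set, on which $S_\alpha$ is weakly continuous \citep{DSW09}. Hence, almost surely, $S_\alpha(\hat F)$ exists for all large $n$ and converges to $S_\alpha(F)$. The next bound shows how $\alpha$ governs the distance to the mean.

\begin{proposition}[Maximal bias]\label{prop:bias}
For $0\le\eps<\alpha$,
\[
b(\theta_\alpha,\eps)\le\frac{\alpha}{1-k\alpha}\sqrt{\frac{k}{\alpha-\eps}} .
\]
In particular $\eps^*(\theta_\alpha)\ge\alpha$. Moreover, $\theta_\alpha$ is bounded on the laws in $\cF$ that give mass at least $1-\eps$ to the unit ball.
\end{proposition}

Taking $\eps=0$ shows that $\|\theta_\alpha(F)-m\|_\Sigma\to0$ as $\alpha\to0$, uniformly in $F$. At the other end, $\alpha\to1/k$ corresponds to the Cauchy likelihood. For small $k\eps$, the choice $\alpha=2\eps$ gives a bias of order $\sqrt{d\eps}$, which is the optimal order found by \citet{CC23}.

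\section{Asymptotic Normality and Efficiency}\label{sec:asymptotics}

\subsection{The Influence Function as a Stopped Walk}

Without symmetry, the estimation of scatter contributes to the variance of the location estimate. The usual sandwich formula then involves the inverse of a matrix of order $k(k+1)/2$. This inverse has a probabilistic meaning. Define
\[
K(y,y')=\alpha\,w(y)\,w(y')\,\bigl(x^\top S^{-1}x'\bigr)^2 .
\]
By \eqref{eq:S},
\begin{equation}\label{eq:rowsum}
\int K(y,y')\,F(dy')=\alpha w(y)\,x^\top S^{-1}x=1-w(y).
\end{equation}
We may therefore consider the walk which, when at $y$, stops with probability $w(y)$ and jumps into $dy'$ with probability $K(y,y')F(dy')$.

\begin{theorem}[CLT and influence function]\label{thm:clt}
Assume (A1). The walk started at any $y$ stops almost surely, and its expected stopping position $G(y)$ is a bounded function of $y$. Moreover,
\[
\sqrt n\bigl(\theta_\alpha(\hat F)-\theta_\alpha(F)\bigr)\xrightarrow{d}\mathcal N\bigl(0,V_\alpha(F)\bigr),
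\qquad V_\alpha(F)=\frac{\Cov G(Y)}{(1-k\alpha)^2}.
\]
The functional $\theta_\alpha$ is differentiable on $\cF$, with influence function $(G-\E G(Y))/(1-k\alpha)$.
\end{theorem}

Asymptotic normality itself is known \citep{DSW09}; the representation is what we need. For the univariate trimmed mean, the same variance formula holds with $G$ equal to Winsorization. Here an outlying point has a small stopping probability and passes its influence on to other points, so the walk acts as a multivariate Winsorization.

\subsection{The Efficiency Bound}

\begin{theorem}[Guaranteed efficiency of Student's $t$]\label{thm:eff}
Assume (A1)--(A2). For every $y\in\R^d$,
\begin{equation}\label{eq:pointwise}
1+\|G(y)-m\|_\Sigma^2\le\frac{1-w(y)}{\alpha}.
\end{equation}
Consequently,
\begin{equation}\label{eq:trace}
\frac1d\tr\bigl(\Sigma^{-1}V_\alpha(F)\bigr)\le\frac1{(1-k\alpha)^2}=\Bigl(\frac{\nu+d}{\nu-1}\Bigr)^2 .
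\end{equation}
Equality holds in \eqref{eq:trace} if and only if $F$ is supported on exactly $d+1$ points.
\end{theorem}

\noindent\textbf{Remark.}
The theorem applies to empirical laws, for which $V_\alpha(\hat F)$ is the sandwich covariance estimate. For \emph{every data set} satisfying (A1), the Wald confidence ellipsoid for $\theta_\alpha$ therefore has volume at most $\{(\nu+d)/(\nu-1)\}^d$ times that of the Wald ellipsoid for the mean. If $F$ is centrally symmetric, then $\theta_\alpha(F)=m$, and \eqref{eq:trace} compares two estimators of the same quantity.

\section{Geometry of the Frontier}\label{sec:geometry}

\subsection{Laws on a Simplex}

Let $F$ put masses $p_i>\alpha$ on affinely independent points $v_0,\dots,v_d$. Their lifts $x_i$ form a basis of $\R^k$, so \eqref{eq:S} gives $x_i^\top S^{-1}x_j=\mathbf 1\{i=j\}/(p_iw(v_i))$. The definition of $w$ then yields $p_iw(v_i)=p_i-\alpha$, and
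\begin{equation}\label{eq:simplex}
\theta_\alpha(F)=\sum_{i=0}^d\frac{p_i-\alpha}{1-k\alpha}\,v_i .
\end{equation}
This is the uniform stretching described in the introduction. No robust functional can stretch less.

\begin{theorem}[The exact frontier]\label{thm:frontier}
Let $T:\cF\to\R^d$ be any differentiable functional with $\eps^*(T)>0$. Then $\eps^*(T)\le1/k$ and
\[
\inf_{F\in\cF}e_D(T,F)\le\bigl(1-k\,\eps^*(T)\bigr)^2 .
\]
Hence, for $0<\alpha<1/k$, identity \eqref{eq:frontier} holds over differentiable functionals for both $e=e_A$ and $e=e_D$. The maximum is attained by $\theta_\alpha$, and $\eps^*(\theta_\alpha)=\alpha$.
\end{theorem}

The proof of the converse uses only mixtures of at most $d+1$ normal laws with a common covariance matrix.

\medskip
\noindent\textbf{Remark.}
For affine equivariant functionals, robustness can be stated without reference to moments. Require that, for each $\eps<\alpha$, $T$ be bounded on the laws giving mass at least $1-\eps$ to the unit ball. Chebyshev's inequality then gives $\eps^*(T)\ge\alpha$, and $\theta_\alpha$ meets the requirement by Proposition~\ref{prop:bias}. The frontier is therefore the same under this definition.

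\subsection{Implications for Bridges Between Quantiles and the Mean}

\begin{corollary}\label{cor:quantile}
Let $T$ be differentiable.
\begin{enumerate}[label=(\alph*)]
\item Suppose that, for all $F\in\cF$ and $u\in\R^d$, the number $u^\top T(F)$ lies between the quantiles of orders $\alpha$ and $1-\alpha$ of $u^\top Y$, where $0<\alpha\le 1/k$. Then $\inf_Fe_D(T,F)\le(1-k\alpha)^2$.
\item Let $d=1$ and $0<\tau_1<\tau_2<1$. If $F^{-1}(\tau_1)\le T(F)\le F^{-1}(\tau_2)$ for all $F\in\cF$, then $\inf_Fe_D(T,F)\le(\tau_2-\tau_1)^2$. The average of $F^{-1}$ over $[\tau_1,\tau_2]$ attains this bound.
\end{enumerate}
\end{corollary}

Part (a) covers every differentiable functional of halfspace depth at least $\alpha$. Thus trimming by halfspace depth cannot retain the univariate guarantee $(1-2\alpha)^2$ when $d\ge2$. Part (b) identifies a best bridge on the line. As the interval $[\tau_1,\tau_2]$ grows from $\{\tau\}$ to $[0,1]$, the averaged quantile moves from $F^{-1}(\tau)$ to the mean, with the largest possible guarantee at every stage.

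\section{The Frontier in Finite Samples}\label{sec:finite}

We now drop differentiability and take the worst case over $F$ at a fixed sample size. An estimator $\hat T$ is any measurable function of samples $(y_1,\dots,y_n)$ in general position, meaning that any $k$ of the points are affinely independent. Let $\bar y_I$ and $\Sigma_I$ be the empirical mean and covariance of $(y_i)_{i\in I}$. Call $\hat T$ \emph{$\alpha$-resistant} if, for some finite $b$,
\[
\|\hat T(y_1,\dots,y_n)-\bar y_I\|_{\Sigma_I}\le b
\]
for every such sample and every index set $I$ that omits fewer than $n\alpha$ points. The constant $b$ may depend on $n$, $d$ and $\alpha$. Put
\[
e_n(\hat T)=\inf_{F\in\cF}\frac{d}{n\tr\bigl(\Sigma^{-1}\Cov_F\hat T\bigr)} .
\]

Our estimator is a short running average of Student estimates. Let $\hat F_j$ be the empirical law of the first $j$ observations, and set
\begin{equation}\label{eq:bar}
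s=n\alpha,\qquad \delta=\sqrt{\frac{5\log n}{s}},\qquad r=\lceil n\sqrt\delta\,\rceil,\qquad
\bar\theta_n=\frac1r\sum_{j=n-r+1}^n\theta_{s/j}(\hat F_j).
\end{equation}

\begin{theorem}[Finite-sample frontier]\label{thm:finite}
Let $n\ge2$ and suppose that $6\sqrt\delta<1-k\alpha$. Then $\bar\theta_n$ is affine equivariant and $\alpha$-resistant, and
\[
\bigl(1-k\alpha-6\sqrt\delta\bigr)^2\ \le\ e_n(\bar\theta_n)\ \le\ \sup_{\hat T\ \alpha\text{-resistant}}e_n(\hat T)\ \le\ \bigl(1-k\alpha+2\delta\bigr)^2 .
\]
\end{theorem}

If $k\alpha\in(0,1)$ is held fixed, both sides converge to $(1-k\alpha)^2$ whenever $d=o(n/\log n)$. The estimator $\bar\theta_n$ depends on the order of the observations. Averaging it over permutations removes this dependence, preserves resistance and cannot increase the covariance.

\section{Numerical Values}\label{sec:numbers}

Table~\ref{tab:frontier} evaluates \eqref{eq:frontier}. On the line, the $t_9$ fit has the same two guarantees as the $10\%$ trimmed mean, and the $t_4$ fit has those of the $20\%$ trimmed mean. To guarantee an efficiency $e$ in dimension $d$ with the greatest possible robustness, one takes
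\[
\nu=\frac{1+d\sqrt e}{1-\sqrt e}.
\]

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\alpha=0.01$ & $\alpha=0.05$ & $\alpha=0.10$ & $\alpha=0.20$\\
\midrule
$d=1$  & 0.9604 (99) & 0.8100 (19) & 0.6400 (9) & 0.3600 (4)\\
$d=2$  & 0.9409 (98) & 0.7225 (18) & 0.4900 (8) & 0.1600 (3)\\
$d=5$  & 0.8836 (95) & 0.4900 (15) & 0.1600 (5) & --\\
$d=10$ & 0.7921 (90) & 0.2025 (10) & -- & --\\
\bottomrule
\end{tabular}
\caption{The best guaranteed efficiency, with the optimal degrees of freedom in parentheses. A dash means that no functional has uniform breakdown point $\alpha$.}
\label{tab:frontier}
\end{table}

\section{Conclusion}\label{sec:conclusion}

When both properties are required over all distributions, efficiency $e$ and breakdown point $\alpha$ obey the linear constraint $\sqrt e+(d+1)\alpha\le1$. The Student family attains equality at every interior point of this frontier.

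Three questions are not settled here. First, the efficiencies $e_A$ and $e_D$ average over directions, and we have not determined the frontier for the worst single direction. Second, the converse concerns the uniform breakdown point, and does not apply to the weaker notion at a fixed law. Third, for $d\ge2$ we do not know whether the bound of Corollary~\ref{cor:quantile}(a) is attained by a functional that satisfies its quantile constraints.

\appendix

\section{Proof of Proposition~\ref{prop:bias}: Maximal Bias}

Let $S$, $w$ and $\theta$ be computed at $F_\eps=(1-\eps)F+\eps H$. Fix $u$ with $u^\top\Sigma(F)u=1$ and put $z(y)=u^\top(y-m(F))$. Write $z(y)=a^\top x$ and $\lambda=a^\top Sa=\E_{F_\eps}[wz^2]$. The Cauchy--Schwarz inequality gives $z(y)^2\le\lambda\,x^\top S^{-1}x$, so
\begin{equation}\label{eq:wz}
w(y)z(y)^2\le\frac{\lambda}{\alpha}\bigl(1-w(y)\bigr).
\end{equation}
Using $w\le1$ under $F$ and \eqref{eq:wz} under $H$, we get $\lambda\le1+\eps\lambda/\alpha$. Thus $\lambda\le\alpha/(\alpha-\eps)$.

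Put $c_1=(1-\eps)\E_F[1-w]$ and $c_2=\eps\,\E_H[1-w]$, so that $c_1+c_2=k\alpha$ by \eqref{eq:mass}. Since $\E_Fz=0$,
\begin{align*}
(1-k\alpha)|z(\theta)|
&\le(1-\eps)\bigl|\E_F[(1-w)z]\bigr|+\eps\bigl|\E_H[wz]\bigr|\\
&\le\sqrt{c_1}+\sqrt{\frac{\eps\,c_2}{\alpha-\eps}}
\le\sqrt{k\alpha\Bigl(1+\frac{\eps}{\alpha-\eps}\Bigr)} .
\end{align*}
Both of the last two steps use Cauchy--Schwarz, the first together with \eqref{eq:wz}. Taking the supremum over $u$ proves the bias bound.

For a law with mass at least $1-\eps$ on the unit ball, take $z(y)=u^\top y$ with $|u|=1$. Applying \eqref{eq:wz} outside the ball again gives $\lambda\le1+\eps\lambda/\alpha$. Jensen's inequality gives $z(\theta)^2\le\lambda/(1-k\alpha)$, which proves the last assertion. \qed

\section{Proofs of Theorems~\ref{thm:clt} and~\ref{thm:eff}: The Stopped Walk}

Write $(Kg)(y)=\int K(y,y')g(y')F(dy')$ for scalar or matrix-valued $g$, and set
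\[
A(y)=w(y)xx^\top,\qquad N=\E\bigl[w(Y)^2XX^\top\bigr].
\]
Then $0\preceq A(y)\preceq S/\alpha$. Also $N\succ0$, because $w>0$ and $F$ is not carried by a hyperplane.

\subsection*{Linearization}

The derivative with respect to $S$ of the right side of the fixed-point equation \eqref{eq:S} is the linear map
\[
\cK(B)=\alpha\,\E\bigl[w(Y)^2\,(X^\top S^{-1}BS^{-1}X)\,XX^\top\bigr]
\]
on symmetric matrices. It preserves the order $\preceq$, and
\[
\cK(S)=\E\bigl[w(1-w)XX^\top\bigr]=S-N\preceq\rho S
\]
for some $\rho<1$. Hence $-S\preceq B\preceq S$ implies $-\rho^jS\preceq\cK^j(B)\preceq\rho^jS$. It follows that $\mathrm{Id}-\cK$ is invertible, with inverse $\sum_{j\ge0}\cK^j$.

The matrix $xx^\top/(1+\alpha x^\top S^{-1}x)$ and its first two derivatives in $S$ are bounded in $y$, locally uniformly in $S\succ0$. Given consistency, the standard theorem on smooth $Z$-estimators \citep[Theorem~5.41]{V98} shows that $S_\alpha(\hat F)$ is asymptotically linear with influence function
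\begin{equation}\label{eq:IFS}
(\mathrm{Id}-\cK)^{-1}\bigl(A(y)-\E A(Y)\bigr).
\end{equation}
The implicit function theorem, with uniqueness in \eqref{eq:S}, gives differentiability along $(1+g)F$ with the same influence function.

\subsection*{Identification of the Inverse}

Directly from the definitions,
\[
\cK(A(y))=\alpha w(y)\int w(y')^2(x^\top S^{-1}x')^2\,x'x'^\top F(dy')=(KA)(y).
\]
By linearity and induction, $\cK^j(A(y))=(K^jA)(y)$ for all $j$. By \eqref{eq:rowsum}, the probability that the walk makes more than $j$ jumps is
\[
(K^{j+1}1)(y)=\alpha\tr\bigl(S^{-1}(K^jA)(y)\bigr)\le k\rho^j .
\]
So the walk stops almost surely. Its stopping position has the law $P(y,\cdot)$ given by $Pg=\sum_{j\ge0}K^j(wg)$. In particular,
\begin{equation}\label{eq:P}
\sum_{j\ge0}K^jw=1,\qquad
(\mathrm{Id}-\cK)^{-1}(A(y))=\int x'x'^\top P(y,dy').
\end{equation}
The last matrix is at most $S/(\alpha(1-\rho))$, and its first column is $(1,G(y)^\top)^\top$. Taking first columns in \eqref{eq:IFS} proves Theorem~\ref{thm:clt}. \qed

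\subsection*{An Exact Second-Moment Identity}

Let $C=S^{-1}NS^{-1}$ and $g(y)=x^\top Cx$. Then
\[
(Kw)(y)=\alpha w(y)\,x^\top S^{-1}NS^{-1}x=\alpha\,w(y)g(y).
\]
The first identity in \eqref{eq:P} now gives
\begin{equation}\label{eq:identity}
Pg=\sum_{j\ge0}K^j(wg)=\frac1\alpha\sum_{j\ge1}K^jw=\frac{1-w}{\alpha}.
\end{equation}

Assume (A2) and put $\Gamma=\E[XX^\top]$. The second-moment matrix of the stacked vector $(X,w(Y)X)$ is
\[
\begin{pmatrix}\Gamma&S\\ S&N\end{pmatrix}\succeq0 .
\]
Its Schur complement gives $N\succeq S\Gamma^{-1}S$, that is, $C\succeq\Gamma^{-1}$. Since $x^\top\Gamma^{-1}x=1+\|y-m\|_\Sigma^2$, identity \eqref{eq:identity} yields
\begin{equation}\label{eq:key}
1+\int\|y'-m\|_\Sigma^2\,P(y,dy')\le\frac{1-w(y)}{\alpha}.
\end{equation}
Jensen's inequality gives \eqref{eq:pointwise}. Integrating and using \eqref{eq:mass},
\begin{equation}\label{eq:chain}
\tr\bigl(\Sigma^{-1}\Cov G(Y)\bigr)\le\E\|G(Y)-m\|_\Sigma^2\le\E\int\|y'-m\|_\Sigma^2\,P(Y,dy')\le k-1=d .
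\end{equation}
This is \eqref{eq:trace}.

\subsection*{The Case of Equality}

Suppose that equality holds throughout \eqref{eq:chain}. Then $P(y,\cdot)$ is a point mass for $F$-almost every $y$. It charges $y$, so it is the point mass at $y$. Since $P(y,dy')\ge K(y,y')w(y')F(dy')$, we have $x^\top S^{-1}x'=0$ for $F\otimes F$-almost every pair with $y\ne y'$. By continuity, the lifts of any two distinct points of the support are orthogonal for $S^{-1}$. The support therefore has at most $k$ points, and by (A1) it has exactly $k$.

Conversely, for a law on $k$ points, the calculation before \eqref{eq:simplex} shows that $K$ is diagonal on the support. Then $G(Y)=Y$ almost surely, and equality holds. This proves Theorem~\ref{thm:eff}. \qed

\section{Proofs of Theorem~\ref{thm:frontier} and Corollary~\ref{cor:quantile}: The Converse}\label{app:converse}

\subsection*{A Volume Lemma}

Let $v_0=0$ and let $v_1,\dots,v_d$ be the standard basis of $\R^d$. The barycentric coordinates of $p\in\R^d$ are $\beta_i(p)=p_i$ for $i\ge1$ and $\beta_0(p)=1-\sum_{i\ge1}p_i$. Their gradients have norm at most $\sqrt d$. For $a=(a_0,\dots,a_d)$ with $|a|:=\sum_ia_i<1$, put
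\[
D_a=\{p:\beta_i(p)\ge a_i\text{ for all }i\}.
\]
This is a copy of the standard simplex scaled by $1-|a|$. Its $i$th facet is the part where $\beta_i(p)=a_i$.

For $p$ in the open standard simplex and $\eta>0$, let $F_p\in\cF$ be the law of $Y=L+\eta\xi$. Here $L=v_i$ with probability $\beta_i(p)$, and $\xi\sim\mathcal N(0,I)$ is independent of $L$. Then
\[
\Sigma(F_p)=\Sigma_p+\eta^2I,\qquad\text{where }\Sigma_p=\Cov L=\diag(p)-pp^\top .
\]

\begin{lemma}\label{lem:volume}
Let all $a_i>0$, with $|a|<1$, and put $\kappa=\max_{p\in D_a}\|\Sigma_p^{-1}\|$. Let $t$ be a differentiable map from the open standard simplex to $\R^d$, and let $c\ge0$ and $0<e<\infty$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\beta_i(t(p))\le c$ on the $i$th facet of $D_a$, for each $i$;
\item for each $p\in D_a$ there is a matrix $V_p\succeq t'(p)\Sigma_pt'(p)^\top$ with $\det V_p\le e^{-d}\det\Sigma(F_p)$.
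\end{enumerate}
Then $(1-kc)\sqrt e\le(1-|a|)\sqrt{1+\kappa\eta^2}$.
\end{lemma}

\begin{proof}
We may assume that $kc<1$. Let $D'=D_{(c,\dots,c)}$, and let $t_0$ be the affine map of $D_a$ onto $D'$ that sends each facet to the facet with the same index. Let $z$ be an interior point of $D'$. On the $i$th facet of $D_a$, every convex combination of $t$ and $t_0$ has $i$th barycentric coordinate at most $c<\beta_i(z)$. The straight-line homotopy from $t$ to $t_0$ therefore avoids $z$ on $\partial D_a$. Hence $t$ has Brouwer degree one at $z$, and $z\in t(D_a)$.

An everywhere differentiable map is Lipschitz on each piece of a countable measurable partition of its domain, so the area formula applies \citep[3.1.8 and 3.2.3]{F69}. It gives
\[
\Bigl(\frac{1-kc}{1-|a|}\Bigr)^d=\frac{\vol D'}{\vol D_a}\le\frac{\vol t(D_a)}{\vol D_a}\le\sup_{p\in D_a}|\det t'(p)| .
\]
Finally, $\Sigma(F_p)\preceq(1+\kappa\eta^2)\Sigma_p$, so (ii) gives $|\det t'(p)|^2\le e^{-d}(1+\kappa\eta^2)^d$.
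\end{proof}

\subsection*{Proof of Theorem~\ref{thm:frontier}}

Put $t(p)=T(F_p)$. If $\beta_i(p)=\eps$, then $F_p=(1-\eps)F'+\eps\,\mathcal N(v_i,\eta^2I)$ with $F'\in\cF$. Under $F'$, the variable $\beta_i(Y)$ has mean zero and variance at most $d\eta^2$. Therefore
\begin{equation}\label{eq:facet}
|\beta_i(t(p))|\le b(T,\eps)\sqrt d\,\eta\qquad\text{whenever }\beta_i(p)=\eps .
\end{equation}
Apply this at the centre of the simplex and let $\eta\to0$. Since $\sum_i\beta_i=1$, we must have $b(T,1/k)=\infty$. As $b(T,\cdot)$ is nondecreasing, $\eps^*(T)\le1/k$.

Each component density of $F_p$, divided by the density of $F_p$, is bounded and continuous. Hence $t$ is differentiable, and
\[
\frac{\partial t}{\partial p_j}(p)=\E[\varphi(Y)\mid L=v_j]-\E[\varphi(Y)\mid L=v_0],
\]
where $\varphi$ is the influence function at $F_p$. Thus $\E[\varphi(Y)\mid L]$ is an affine function of $L$ with linear part $t'(p)$. It follows that
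\[
V_p:=\Cov\varphi(Y)\succeq t'(p)\Sigma_pt'(p)^\top .
\]

Let $0<\eps<\eps^*(T)$, and let $e$ be any finite positive number not exceeding $\inf_Fe_D(T,F)$. If there is no such number, there is nothing to prove. By \eqref{eq:facet}, Lemma~\ref{lem:volume} applies with all $a_i=\eps$ and $c=b(T,\eps)\sqrt d\,\eta$. Letting $\eta\to0$ gives $\sqrt e\le1-k\eps$. Letting $\eps\uparrow\eps^*(T)$ proves the converse.

Proposition~\ref{prop:bias} and Theorem~\ref{thm:eff} now give
\[
(1-k\alpha)^2\le\inf_Fe_A(\theta_\alpha,F)\le\inf_Fe_D(\theta_\alpha,F)\le\bigl(1-k\eps^*(\theta_\alpha)\bigr)^2\le(1-k\alpha)^2 .
\]
The remaining assertions follow. \qed

\subsection*{Proof of Corollary~\ref{cor:quantile}}

Let $z$ be an affine function with mean $0$ and variance $\sigma^2$ under $F$. By Chebyshev's inequality, its quantile of order $1-\gamma$ under $(1-\eps)F+\eps H$ is at most $\sigma/\sqrt{\gamma-\eps}$ whenever $\eps<\gamma$. In case (a) this gives $\eps^*(T)\ge\alpha$, and Theorem~\ref{thm:frontier} applies.

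In case (b), take $0<a_0<\tau_1$ and $0<a_1<1-\tau_2$. The same bound, applied to $z=\beta_0$ and $z=\beta_1$, gives condition (i) of Lemma~\ref{lem:volume} with $c=O(\eta)$. Condition (ii) holds as before. Hence $\inf_Fe_D\le(1-a_0-a_1)^2$, and we let $a_0\uparrow\tau_1$ and $a_1\uparrow1-\tau_2$.

The averaged quantile has asymptotic variance $\Var(W)/(\tau_2-\tau_1)^2$, where $W$ is $Y$ clipped to $[F^{-1}(\tau_1),F^{-1}(\tau_2)]$ \citep[Chapter~22]{V98}. Clipping is a contraction, so $\Var(W)\le\Var(Y)$. This classical bound shows that the value $(\tau_2-\tau_1)^2$ is attained. \qed

\section{Proof of Theorem~\ref{thm:finite}: Finite Samples}

We use the notation of \eqref{eq:bar} and put $j_0=n-r$. The hypothesis implies $\delta<1/36$, $s>3/\delta^2$ and $ks<n$. Consequently,
\begin{equation}\label{eq:numerics}
\frac kn<\frac1s<\frac{\delta}{100},\qquad j_0-\delta n\ge n(1-3\sqrt\delta)>ks .
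\end{equation}

\subsection*{Monotonicity}

For a finite measure $\mu$ not carried by a hyperplane, and $B\succ0$, put
\[
\Phi_\mu(B)=\int\frac{xx^\top}{1+s\,x^\top B^{-1}x}\,\mu(dy).
\]
The following comparison principle is a form of the uniqueness argument of \citet{KT91}.

\begin{lemma}\label{lem:compare}
If $B_1,B_2\succ0$, $\Phi_\mu(B_1)\succeq B_1$ and $\Phi_\mu(B_2)\preceq B_2$, then $B_1\preceq B_2$.
\end{lemma}

\begin{proof}
Let $c$ be the least number with $B_1\preceq cB_2$. The map $\Phi_\mu$ is increasing for $\preceq$. If $c>1$, then
\[
B_1\preceq\Phi_\mu(B_1)\preceq\Phi_\mu(cB_2)\prec c\,\Phi_\mu(B_2)\preceq cB_2 ,
\]
which contradicts the minimality of $c$.
\end{proof}

For $j\ge j_0$, the law $\hat F_j$ satisfies (A1) with $s/j$ in place of $\alpha$. Indeed, an affine subspace of dimension $l<d$ contains at most $l+1$ sample points, and $l+1+(d-l)s\le ks<j$. Put
\[
S_j=j\,S_{s/j}(\hat F_j),\qquad Z_j=(j-ks)\,\theta_{s/j}(\hat F_j).
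\]
Then $S_j$ is the fixed point of $\Phi_{j\hat F_j}$, and its first column is $(j-ks,Z_j^\top)^\top$. Since $j\hat F_j\ge(j-1)\hat F_{j-1}$, Lemma~\ref{lem:compare} gives $S_j-S_{j-1}\succeq0$ for $j>j_0$. The top left entry of this difference is $1$, so its Schur complement gives
\begin{equation}\label{eq:increment}
|Z_j-Z_{j-1}|^2\le\tr(S_j-S_{j-1})-1 .
\end{equation}

\subsection*{Resistance}

Let $I$ omit $l<s$ points, and let $z(y)=u^\top(y-\bar y_I)$ with $u^\top\Sigma_Iu=1$. With the weights $w$ belonging to $S_j$, put $\lambda=\sum_{i\le j}w(y_i)z(y_i)^2$. As in \eqref{eq:wz}, every term is at most $\lambda/s$. Hence $\lambda\le n+l\lambda/s$, and
\[
z\bigl(\theta_{s/j}(\hat F_j)\bigr)^2\le\frac{\lambda}{j-ks}\le\frac{ns}{(s-l)(j-ks)} .
\]
Only finitely many values of $j$ and $l$ occur, so $\bar\theta_n$ is $\alpha$-resistant. It is affine equivariant because each of its terms is.

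\subsection*{The Lower Bound}

By equivariance we may assume $m=0$ and $\Sigma=I$, so that $\E[XX^\top]=I$. Put $b_j=\E\tr S_j$, which is at most $jk$. The inequality of \citet{ES81}, applied to the symmetric statistic $Z_j$, and \eqref{eq:increment} give
\[
\tr\Cov Z_j\le j\,\E|Z_j-Z_{j-1}|^2\le j\,(b_j-b_{j-1}-1).
\]
For $j>j_0$ we have $j-ks\ge n(1-k\alpha-\sqrt\delta)$. By convexity of the variance and telescoping,
\begin{equation}\label{eq:telescope}
n\tr\Cov\bar\theta_n\le\frac1r\sum_{j=j_0+1}^n\frac{n\tr\Cov Z_j}{(j-ks)^2}
\le\frac{(b_n-b_{j_0})/r-1}{(1-k\alpha-\sqrt\delta)^2}.
\end{equation}

\paragraph{The population path.}
For real $t>ks$, let $S(t)=t\,S_{s/t}(F)$, which is the fixed point of $\Phi_{tF}$. Put $h(t)=\tr S(t)$, and note that $h(t)\le kt$. Let $\cK$, $A$ and $P$ be the objects of Appendix~B for the parameter $s/t$. The derivative of $\Phi_{tF}$ at $S(t)$ is $\cK$. Implicit differentiation and \eqref{eq:P} therefore give
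\[
S'(t)=(\mathrm{Id}-\cK)^{-1}\bigl(\E A(Y)\bigr)=\E\int x'x'^\top P(Y,dy').
\]
By the last inequality in \eqref{eq:chain},
\begin{equation}\label{eq:slope}
h'(t)\le k .
\end{equation}

\paragraph{Comparison with the sample.}
Define
\[
M_i(t)=\frac{t\,S(t)^{-1/2}X_iX_i^\top S(t)^{-1/2}}{1+s\,X_i^\top S(t)^{-1}X_i}.
\]
These matrices are independent, have mean $I$, and satisfy $0\preceq M_i(t)\preceq(t/s)I$. By Lemma~\ref{lem:compare}, $\sum_{i\le j}M_i(t)\preceq tI$ implies $S_j\preceq S(t)$, and $\sum_{i\le j}M_i(t)\succeq tI$ implies $S_j\succeq S(t)$. The matrix Chernoff inequalities \citep[Theorem~1.1]{T12} give
\begin{align*}
\Pr\Bigl\{\lambda_{\max}\Bigl(\sum_{i\le j}M_i(t)\Bigr)\ge(1+\delta)j\Bigr\}&\le k\exp\Bigl(-\frac{\delta^2js}{3t}\Bigr),\\
\Pr\Bigl\{\lambda_{\min}\Bigl(\sum_{i\le j}M_i(t)\Bigr)\le(1-\delta)j\Bigr\}&\le k\exp\Bigl(-\frac{\delta^2js}{2t}\Bigr).
\end{align*}
When $t\le(1+2\delta)j$, both bounds are at most $k\exp(-\delta^2s/5)=k/n<\delta$.

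First take $t_-=j_0-\delta n$, which exceeds $ks$ by \eqref{eq:numerics} and is at most $(1-\delta)j_0$. Then $S_{j_0}\succeq S(t_-)$ with probability at least $1-\delta$. Hence
\[
b_{j_0}\ge(1-\delta)h(t_-)\ge h(t_-)-k\delta n .
\]

Next take $t_+=(1+2\delta)n$, and let $\mathcal B$ be the event that $\lambda_{\max}(\sum_{i\le n}M_i(t_+))>t_+$. Outside $\mathcal B$ we have $S_n\preceq S(t_+)$. On $\mathcal B$ we use $\tr S_n\le\sum_i|X_i|^2$. Since $t_+/s\le\delta n$, the event $\mathcal B$ implies
\[
\lambda_{\max}\Bigl(\sum_{i=2}^nM_i(t_+)\Bigr)>(1+\delta)n .
\]
This last event is independent of $X_1$ and has probability at most $\delta$. By exchangeability,
\[
b_n\le h(t_+)+n\,\E\bigl[|X_1|^2\mathbf 1_{\mathcal B}\bigr]\le h(t_+)+k\delta n .
\]

Since $t_+-t_-=r+3\delta n$, these two bounds and \eqref{eq:slope} give $b_n-b_{j_0}\le kr+5k\delta n$. Therefore
\[
\frac{b_n-b_{j_0}}r-1\le d+5k\sqrt\delta\le d\,(1+10\sqrt\delta).
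\]
Substituting into \eqref{eq:telescope}, and using $(1+10\sqrt\delta)^{-1/2}\ge1-5\sqrt\delta$, we obtain
\[
\sqrt{e_n(\bar\theta_n)}\ge(1-k\alpha-\sqrt\delta)(1-5\sqrt\delta)\ge1-k\alpha-6\sqrt\delta .
\]

\subsection*{The Upper Bound}

Let $\hat T$ be $\alpha$-resistant with constant $b$. Taking $I=\{1,\dots,n\}$ shows that $\hat T$ has finite second moments under every $F\in\cF$. We may assume $e_n(\hat T)>0$. Let $e$ be any finite number in $(0,e_n(\hat T)]$.

Sample $Y_j=L_j+\eta\xi_j$ from the law $F_p$ of Appendix~\ref{app:converse}, and put $t(p)=\E\hat T$. Conditioning on the labels $L_j$ shows that $t$ is a polynomial. The score of the labels is $\Sigma_p^{-1}\sum_j(L_j-p)$, so the Cram\'er--Rao inequality gives
\[
V_p:=n\Cov\hat T\succeq t'(p)\Sigma_pt'(p)^\top .
\]
Since $\tr(\Sigma(F_p)^{-1}V_p)\le d/e$, condition (ii) of Lemma~\ref{lem:volume} holds.

Take all $a_i=(1-\delta)\alpha$, and let $p$ lie on the $i$th facet of $D_a$. Let $\mathcal A$ be the event that fewer than $s$ labels equal $v_i$. Bernstein's inequality for the binomial law gives
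\[
\Pr(\mathcal A^c)\le\exp(-\delta^2s/2)=n^{-5/2}.
\]
Put $U=\beta_i(\hat T)$. On $\mathcal A$, apply resistance with $I=\{j:L_j\ne v_i\}$ to obtain
\[
|U|\le(1+b)\max_{j\in I}|\beta_i(Y_j)|\le(1+b)\sqrt d\,\eta\max_{j\le n}|\xi_j| .
\]
For small $\eta$ we have $\Var\beta_i(Y)\le1$, and hence $\Var U\le d/(ne)$. From the identity
\[
\Pr(\mathcal A)\,\E U=\E[U\mathbf 1_{\mathcal A}]+\E\bigl[(U-\E U)\mathbf 1_{\mathcal A^c}\bigr]
\]
and $\Pr(\mathcal A)\ge1/2$, condition (i) of Lemma~\ref{lem:volume} holds with
\[
c=2\sqrt{d/e}\;n^{-7/4}+O(\eta).
\]
Applying the lemma and letting $\eta\to0$ gives
\[
\sqrt e\le1-k\alpha(1-\delta)+2k\sqrt d\,n^{-7/4}\le1-k\alpha+\delta+2(k/n)^{3/2}\le1-k\alpha+2\delta ,
\]
where the last step uses \eqref{eq:numerics}. \qed

\end{document}
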